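\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=violet,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Completely Log-Concave Submodular Functions\\ Can Be Far from Strongly 2-Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
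\maketitle

\begin{abstract}
Abdolazimi and Oveis Gharan showed that every strongly 2-coverage set function is monotone, submodular and 2-coverage, and has a completely log-concave homogenized generating polynomial. We show that the converse fails by nearly the largest possible factor. For every $\epsilon>0$ and all large $d$, we construct a function on $d^{O_\epsilon(1)}$ elements that has all four properties, such that every strongly 2-coverage approximation to it on the sets of size at most $d$ loses a factor $d^{1-\epsilon}$. A linear function always achieves the factor $d$. Our example is a log-determinant plus a constant. We deduce that joint entropy functions can be polynomially far from all strongly 2-coverage functions, and hence from all sums of matroid rank functions or gross substitutes valuations.
\end{abstract}

\section{Introduction}

A homogeneous polynomial with non-negative coefficients is \emph{completely log-concave}, or \emph{Lorentzian}, if it is log-concave on the non-negative orthant and stays so after any sequence of derivatives in non-negative directions \cite{AOV18,ALOV24,BH20}. To a set function $f:2^{[n]}\to\R_{\geq0}$ we attach the homogenized generating polynomial
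\[
q_f(y,x_1,\dots,x_n)=\sum_{S\subseteq[n]}f(S)\,y^{n+1-|S|}\prod_{i\in S}x_i .
\]
The supports of completely log-concave polynomials are understood \cite{BH20}, and so are the exponents $\nu$ for which the coefficients $q^{-\nu(S)}$ give such a polynomial for every $q\in(0,1]$ \cite{ACD26}. Much less is known about the coefficients themselves.

Abdolazimi and Oveis Gharan \cite{AO23} approached this problem through submodularity. They call $f$ \emph{strongly 2-coverage} if each contraction of $f$ agrees with some coverage function on singletons and pairs. These functions form a convex cone that contains all coverage functions and all matroid rank functions. They also define a weaker property, \emph{2-coverage}, which we recall in Section~\ref{sec:submod}, and prove the following.

\begin{theorem}[{\cite[Propositions 3.3, 3.4 and Theorem 3.9]{AO23}}]\label{thm:AO}
If $f$ is strongly 2-coverage, then $f$ is monotone, submodular and 2-coverage, and $q_f$ is completely log-concave.
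\end{theorem}

How close is this theorem to a characterization? In \cite{AO23} it is observed that $3x_1x_2+x_1x_3+x_2x_3$ is log-concave although its coefficients do not come from a 2-coverage function. However, they do not come from a monotone submodular function either, and the example disappears when $x_3$ is rescaled. So one could still hope that every function satisfying the conclusions of Theorem~\ref{thm:AO} is within a small factor of one satisfying its hypothesis.

To measure this, let $\kappa_d(f)$ be the infimum of all $\kappa\geq 1$ for which some strongly 2-coverage function $g$ satisfies
\[
f(S)\leq g(S)\leq \kappa f(S)\qquad\text{whenever } |S|\leq d .
\]
If $f$ is monotone and submodular with $f(\emptyset)=0$, then the linear function $g(S)=\sum_{i\in S}f(\{i\})$ shows that $\kappa_d(f)\leq d$. Also $\kappa_n(f)=O(\sqrt n\log n)$, already with a coverage function $g$ \cite{GHIM09,DDS13}.

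The lower bounds that we know of concern subclasses of strongly 2-coverage functions. Coverage functions can lose a factor $\Omega(n^{1/3}/\log^2n)$ \cite{BH18,BDF12,DDS13}, but the hard instances there are matroid rank functions, for which $\kappa_n=1$. Gross substitutes valuations can lose $\Omega(\log n/\log\log n)$, as shown by Dobzinski, Feige, Feldman and Paes Leme \cite{DFFP21}. Their instances are budget additive, so they have $\kappa_n\leq e/(e-1)$ by \cite{DDS13}. For sums of matroid rank functions, Devanur, Dughmi, Schwartz, Sharma and Singh \cite{DDS13} note a constant lower bound and ask for the right factor. They point to the negative semidefinite discrete Hessians of such sums \cite{DRY11} as an obstruction.

\paragraph{Our Contribution.}
We show that the trivial bound $\kappa_d(f)\leq d$ has the right exponent. This is so even if $f$ satisfies every conclusion of Theorem~\ref{thm:AO} and the ground set has polynomial size.

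\begin{theorem}\label{thm:intro}
For every $\epsilon>0$ there is a constant $C$ such that the following holds for all sufficiently large $d$. There are $n\leq d^C$ and a monotone, submodular, 2-coverage function $f:2^{[n]}\to\R_{\geq0}$ such that $q_f$ is completely log-concave and
\[
\kappa_d(f)\geq d^{1-\epsilon}.
\]
\end{theorem}

Up to an additive term $O(\log n)$ on non-empty sets, $f$ is the Gaussian entropy $\log\det(I+K_S)$, where $K$ is a polynomial kernel on a net of the sphere. On the whole cube the gap is $n^{\Omega(1)}$, and it survives rescaling of the variables. In particular, we get a polynomial lower bound for the approximation questions of \cite{DDS13,DFFP21}. Our exponent of $n$ is small, and we do not determine the best one.

The example also bears on \cite[Proposition 2.13]{AO23}, which asserts that joint entropy functions are coverage functions. That assertion is incorrect: the weights in its proof are multivariate mutual informations, and one of them is negative for two independent uniform bits together with their sum modulo $2$. Theorem~\ref{thm:AO} does not depend on it. We show that entropy functions can in fact be polynomially far from the whole strongly 2-coverage cone.

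\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={font=\small},box/.style={draw,align=center,minimum height=1.4cm,text width=3.3cm}]
\node[box] (a) at (0,0) {sums of matroid ranks or gross substitutes};
\node[box] (b) at (4.6,0) {strongly 2-coverage};
\node[box] (c) at (11.2,0) {monotone submodular, 2-coverage, $q_f$ completely log-concave};
\draw[->,thick] (a)--(b);
\draw[->,thick] ([yshift=8pt]b.east)--node[above]{\cite{AO23}}([yshift=8pt]c.west);
\draw[<-,thick,dashed] ([yshift=-8pt]b.east)--node[below]{can lose $d^{1-\epsilon}$}([yshift=-8pt]c.west);
\end{tikzpicture}
\caption{Inclusions (solid) and the cost of approximating in the other direction (dashed).}
\end{figure}

The discrete Hessians of our function are negative semidefinite, so concavity alone cannot separate it from the cone. Instead we sample $d$ elements from a Gaussian distribution whose covariance performs a random walk. The Hessians of a strongly 2-coverage function are built from indicators of sets, and a single set carries very little information about a covariance matrix. So the expected value of such a function decays slowly along the walk. Meanwhile the samples approach a low-dimensional subspace, and the log-determinant collapses.

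Several ingredients are borrowed. Nets of the sphere are familiar gap instances for semidefinite relaxations \cite{FS02}. Our bound for a single set is the Gaussian form of Talagrand's level-2 inequality \cite{Tal96}, and Barnes, Han and \"Ozg\"ur \cite{BHO19} use estimates of this kind for quantized samples. Our analysis of the walk follows the classical computation of Lyapunov exponents of Gaussian matrix products \cite{New86}.

\section{Preliminaries}

All set functions vanish on $\emptyset$, and logarithms are natural. For $\lambda\in\R_{>0}^n$ we write $\lambda^S=\prod_{i\in S}\lambda_i$, and for $\mu\in\R^n$ we write $\mu(S)=\sum_{i\in S}\mu_i$.

\subsection{Linear Algebra}

A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. We write $K_S$ for a principal submatrix, $J$ for the all-ones matrix, and $\|\cdot\|_F$ for the Frobenius norm. By the Schur product theorem, the entrywise powers $P^{\circ k}$ of a matrix $P\succeq0$ are positive semidefinite.

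\begin{lemma}\label{lem:hadamard}
Let $K$ be the Gram matrix of unit vectors $\phi_1,\dots,\phi_n$. For every linear subspace $\mathcal W$ and every $S\subseteq[n]$,
\[
\frac{|S|}2-\sum_{\substack{i,j\in S\\ i<j}}K_{ij}^2\;\leq\;\log\det(I+K_S)\;\leq\;\dim(\mathcal W)\log(1+|S|)+\sum_{i\in S}\dist(\phi_i,\mathcal W)^2 .
\]
\end{lemma}
\begin{proof}
For the lower bound, apply $\log(1+x)\geq x-x^2/2$ to the eigenvalues of $K_S$. For the upper bound, let $X=\sum_{i\in S}\phi_i\phi_i^\top$, and extend an orthonormal basis of $\mathcal W$ to one of the whole space. Hadamard's inequality gives
$\log\det(I+K_S)=\log\det(I+X)\leq\sum_e\log(1+e^\top Xe)$,
where $e$ ranges over the basis. Bound a term by $\log(1+|S|)$ if $e\in\mathcal W$, and by $e^\top Xe$ otherwise.
\end{proof}

\begin{theorem}[\cite{NRT99,CW04}]\label{thm:CW}
There is an absolute constant $C_0$ such that for all $n\geq2$, all real numbers $a_{ij}$, and all vectors $v_1,\dots,v_n$ of norm at most $1$,
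\[
\sum_{i<j}a_{ij}\langle v_i,v_j\rangle\leq C_0\log n\cdot\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}a_{ij}\sigma_i\sigma_j .
\]
\end{theorem}

The maximum is non-negative, so the separating hyperplane theorem gives the following.

\begin{corollary}\label{cor:signs}
Let $n\geq 2$ and $b\geq C_0\log n$, and let $R\succeq0$ have order at most $n$ and diagonal entries at most $1$. Then there is a random sign vector $\sigma$, distributed like $-\sigma$, with $\E\,\sigma_i\sigma_j=R_{ij}/b$ for all $i\neq j$.
\end{corollary}

\subsection{Log-Concave Polynomials}

A polynomial is \emph{indecomposable} if it is not a sum of two non-zero polynomials in disjoint sets of variables.

\begin{theorem}[\cite{ALOV24}]\label{thm:criterion}
Let $p$ be homogeneous of degree at least $2$, with non-negative coefficients. Suppose that every non-zero partial derivative $\partial^\alpha p$ of degree at least $2$, including $p$ itself, is indecomposable. Suppose also that the Hessian of every quadratic one has at most one positive eigenvalue. Then $p$ is completely log-concave.
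\end{theorem}

\subsection{Gaussian Vectors}

Let $\gamma_\Sigma$ be the centered Gaussian measure on $\R^m$ with covariance $\Sigma\succ0$. Throughout, $z\sim\gamma_I$. For a measurable set $\Omega\subseteq\R^m$, put
\[
M_\Omega=\E\left[\one_\Omega(z)(zz^\top-I)\right].
\]
The next lemma is the level-2 inequality mentioned in the introduction. The point is that the bound does not depend on $m$. We include the standard proof.

\begin{lemma}\label{lem:level2}
If $\gamma_I(\Omega)=p$, then $\|M_\Omega\|_F\leq4p\log(e/p)$, where the right side is $0$ for $p=0$.
\end{lemma}
\begin{proof}
Assume $M_\Omega\neq0$, and let $H=M_\Omega/\|M_\Omega\|_F$ have eigenvalues $h_1,\dots,h_m$. Since $-\log(1-x)-x\leq x^2$ for $|x|\leq1/2$,
\[
\E\exp\left(\tfrac14(z^\top Hz-\tr H)\right)=\prod_{a=1}^m e^{-h_a/4}(1-h_a/2)^{-1/2}\leq e^{1/8}.
\]
Jensen's inequality, conditioned on $z\in\Omega$, now gives $\langle H,M_\Omega\rangle/(4p)\leq\log(e^{1/8}/p)$.
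\end{proof}

For $N\geq m$, a \emph{Wishart matrix with parameter $N$} is $W=\frac1N\Gamma\Gamma^\top$, where $\Gamma\in\R^{m\times N}$ has independent standard Gaussian entries. It is almost surely positive definite. For fixed $m$ and $k$ we have $\E\|W-I\|_F^k=O(N^{-k/2})$.

\begin{lemma}\label{lem:wishart}
For every measurable $\Omega\subseteq\R^m$, with $p=\gamma_I(\Omega)$,
\[
\E\,(\gamma_W(\Omega)-p)^2\leq\frac8N\,p^2\log^2(e/p)+O(N^{-3/2}).
\]
Moreover, $\E\sup_\Omega|\gamma_W(\Omega)-\gamma_I(\Omega)|^3=O(N^{-3/2})$. The implied constants depend only on $m$.
\end{lemma}
\begin{proof}
We claim that for every $\Sigma\succ0$,
\begin{equation}\label{eq:taylor}
\gamma_\Sigma(\Omega)-\gamma_I(\Omega)=\tfrac12\langle\Sigma-I,M_\Omega\rangle+O(\|\Sigma-I\|_F^2).
\end{equation}
On the ball $\|\Sigma-I\|_F\leq1/2$, each second derivative in $\Sigma$ of the Gaussian density is the density times a polynomial of degree at most $4$ with bounded coefficients. So it is bounded in $L^1$, and \eqref{eq:taylor} is Taylor's theorem. Outside this ball, \eqref{eq:taylor} holds because its left side and $\|M_\Omega\|_F$ are bounded.

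The second assertion follows from \eqref{eq:taylor} and the moment bounds for $W-I$. For the first, note that
\[
\E\langle W-I,M_\Omega\rangle^2=\tfrac1N\operatorname{Var}(z^\top M_\Omega z)=\tfrac2N\|M_\Omega\|_F^2 .
\]
Square \eqref{eq:taylor}, take expectations, and use Lemma~\ref{lem:level2}.
\end{proof}

\begin{fact}\label{fact:chi}
For integers $s\geq1$ and $k>r\geq8s$, we have $\E(\chi^2_{k-r})^{2s}\cdot\E(\chi^2_k)^{-2s}\leq e^{-rs/k}$.
\end{fact}
\begin{proof}
The left side equals $\prod_{l=0}^{2s-1}\frac{k-r+2l}{k-4s+2l}$, and each factor is at most $1-\frac{r-4s}{k}\leq1-\frac r{2k}$.
\end{proof}

\subsection{Submodular Functions}\label{sec:submod}

A function $f$ is \emph{monotone} if $f(\tau)\leq f(\tau\cup\{i\})$ for all $\tau$ and $i$. It is \emph{submodular} if $f(\tau\cup\{i\})+f(\tau\cup\{j\})\geq f(\tau)+f(\tau\cup\{i,j\})$ for all $\tau$ and all distinct $i,j\notin\tau$. A \emph{coverage function} is a non-negative combination of functions of the form $T\mapsto\one[T\cap B\neq\emptyset]$. A \emph{linear function} has the form $\ell(T)=\sum_{i\in T}\ell(\{i\})$ with $\ell(\{i\})\geq0$, and is a coverage function.

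\begin{definition}[\cite{AO23}]\label{def:classes}
A function $g:2^{[n]}\to\R_{\geq0}$ is \emph{strongly 2-coverage} if for each $\tau$ with $|\tau|\leq n-2$ there is a coverage function $c$ on $[n]\setminus\tau$ with $g(\tau\cup T)=g(\tau)+c(T)$ for all $T\subseteq[n]\setminus\tau$ of size $1$ or $2$.

A function $f$ that is positive on non-empty sets is \emph{2-coverage} if for each $\tau$ with $|\tau|\leq n-2$ there are a coverage function $c$ and a linear function $\ell$ on $[n]\setminus\tau$ such that $\ell(\{i\})\leq c(\{i\})$ for all $i$, and $f(\tau\cup T)=c(T)-\frac12\ell(T)$ for all $T\subseteq[n]\setminus\tau$ of size $2$.
\end{definition}

The definition of 2-coverage in \cite{AO23} also allows zero values, and has an indecomposability condition that is automatic for positive functions. We only need the positive case.

Restrictions of strongly 2-coverage functions to smaller ground sets are strongly 2-coverage. If $g$ is strongly 2-coverage, then for every $\tau\subseteq[n]$ there are weights $\omega_\tau(B)\geq0$, indexed by $B\subseteq[n]\setminus\tau$, such that
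\begin{equation}\label{eq:weights}
g(\tau\cup\{i,j\})=g(\tau)+\sum_B\omega_\tau(B)\big(\one_B(i)+\one_B(j)-\one_B(i)\one_B(j)\big)\qquad\text{for all }i,j\in[n].
\end{equation}
Here $i$ and $j$ may be equal and may lie in $\tau$. For $|\tau|\geq n-1$, the weights exist by monotonicity.

A \emph{gross substitutes valuation} is a monotone submodular function $g$ such that, for every $\tau$, the numbers $R_{ij}=g(\tau\cup\{i\})+g(\tau\cup\{j\})-g(\tau\cup\{i,j\})-g(\tau)$ satisfy $R_{ij}\geq\min\{R_{ik},R_{jk}\}$ for all distinct $i,j,k\notin\tau$. This is equivalent to the usual definition by prices; see \cite{RGP02} and \cite[Lemma 2.4]{DFFP21}. Matroid rank functions are examples.

\begin{fact}\label{fact:GS}
Non-negative combinations of gross substitutes valuations are strongly 2-coverage.
\end{fact}
\begin{proof}
It is enough to treat one valuation. Fix $\tau$, and note that $0\leq R_{ij}\leq R_{ii}$. For each $x>0$, the relation $R_{ij}\geq x$ is therefore an equivalence relation on $\{i\notin\tau:R_{ii}\geq x\}$. Let $c(T)$ be the integral over $x>0$ of the number of classes that meet $T$. This is a coverage function with $c(\{i\})=R_{ii}$ and $c(\{i,j\})=R_{ii}+R_{jj}-R_{ij}$, as required.
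\end{proof}

\section{Main Contributions}

Our examples belong to the following family.

\begin{definition}[Log-Determinant Functions]
For a correlation matrix $K\in\R^{n\times n}$ and $b\geq0$, let $f_{K,b}(\emptyset)=0$ and
\[
f_{K,b}(S)=b+\log\det(I+K_S)\qquad\text{for }S\neq\emptyset .
\]
We write $f_K$ for $f_{K,0}$.
\end{definition}

The next proposition, proved in Section~\ref{sec:basic}, says that these functions satisfy the conclusions of Theorem~\ref{thm:AO} when $b\geq C_0\log n$. Monotonicity and submodularity are classical.

\begin{proposition}\label{prop:basic}
Let $K$ be a correlation matrix of order $n\geq2$, let $b\geq0$, and let $f=f_{K,b}$.
\begin{enumerate}[(i)]
\item $f$ is monotone and submodular.
\item $q_f$ is completely log-concave.
\item If $b\geq C_0\log n$, then $f$ is 2-coverage.
\end{enumerate}
\end{proposition}

Our main result is the following lower bound. It is proved in Section~\ref{sec:negative}, using Sections~\ref{sec:stable} and~\ref{sec:collapse}.

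\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a constant $C$ such that, for all sufficiently large $d$, some correlation matrix $K$ of order at most $d^C$ satisfies
\[
\kappa_d(f_{K,b})\geq d^{1-\epsilon}\qquad\text{for all }0\leq b\leq\log^2d .
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $b=C_0\log n$, which is at most $\log^2d$ for large $d$. For $b=0$ and a larger ground set, we come within a polylogarithmic factor of the trivial bound.

\begin{theorem}\label{thm:large}
For every $d\geq3$ there is a correlation matrix $K$ of order $e^{O(d\log d)}$ with $\kappa_d(f_K)=\Omega(d/\log^4d)$.
\end{theorem}

Complete log-concavity is invariant under rescaling of the variables. So Theorem~\ref{thm:AO} also proves it for the functions $\lambda^Sg(S)$ with $g$ strongly 2-coverage. This larger family still leaves a polynomial gap.

\begin{corollary}\label{cor:rescale}
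There is $c>0$ such that, for all sufficiently large $n$, some correlation matrix $K$ of order $n$ has the following property. If $0\leq b\leq C_0\log n$, $\lambda\in\R^n_{>0}$, $g$ is strongly 2-coverage, and
\[
f_{K,b}(S)\leq\lambda^Sg(S)\leq\kappa f_{K,b}(S)\qquad\text{for all }S\subseteq[n],
\]
then $\kappa\geq n^c$.
\end{corollary}

These two statements are also proved in Section~\ref{sec:negative}. In Appendix~\ref{app:entropy} we pass from log-determinants to Shannon entropies.

\begin{corollary}\label{cor:entropy}
There is $c>0$ such that, for all sufficiently large $n$, there are finitely valued random variables $Y_1,\dots,Y_n$ whose joint entropy function $f(S)=H(Y_S)$ has $\kappa_n(f)\geq n^c$. In particular, no non-negative combination of matroid rank functions or gross substitutes valuations approximates $f$ on all sets within a factor less than $n^c$.
\end{corollary}

\section{Basic Properties of Log-Determinant Functions}\label{sec:basic}

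\begin{lemma}\label{lem:gram}
For every $\tau\subsetneq[n]$ there is a matrix $R\succeq0$, indexed by $[n]\setminus\tau$ and with entries in $[0,1]$, such that
\begin{equation}\label{eq:gram}
f_K(\tau\cup\{i,j\})=f_K(\tau)+R_{ii}+R_{jj}-R_{ij}\qquad\text{for all }i,j\notin\tau,\text{ including }i=j .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the Schur complement of the $\tau$-block of $I+K$. Then $f_K(\tau\cup T)=f_K(\tau)+\log\det\Sigma_T$ for $T\subseteq[n]\setminus\tau$. The matrix $\Sigma-I$ is a Schur complement of $K+\diag(\one_\tau)\succeq0$. So $\Sigma-I\succeq0$ and $1\leq\Sigma_{ii}\leq2$.

Define $P_{ij}=(\Sigma-I)_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Then $P\succeq0$ and $P_{ii}=1-1/\Sigma_{ii}\leq1/2$, so $|P_{ij}|\leq1/2$ for all $i,j$. Equation~\eqref{eq:gram} holds with
\[
R_{ii}=-\log(1-P_{ii}),\qquad R_{ij}=-\log(1-P_{ij}^2)\quad(i\neq j).
\]
These entries lie in $[0,\log2]$, and
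\[
R=\sum_{k\geq1}\frac{P^{\circ2k}}k+\diag\big(\log(1+P_{ii})\big)\succeq0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Equation~\eqref{eq:gram} also holds for $f=f_{K,b}$, with the same $R$ if $\tau\neq\emptyset$ and with $R+bJ$ if $\tau=\emptyset$. In parts (i) and (ii), $R$ denotes this matrix. It is positive semidefinite and has non-negative entries. The latter property is exactly (i).

For (ii) we adapt the proof of \cite[Theorem 3.9]{AO23} and check the conditions of Theorem~\ref{thm:criterion}. A non-zero derivative of $q_f$ of degree $k\geq2$ is obtained by differentiating once in each $x_i$ with $i$ in some set $\tau$, and $n+1-|\tau|-k$ times in $y$. Since $f$ is positive on non-empty sets, it contains the monomial $x_iy^{k-1}$ for every $i\notin\tau$. So it is indecomposable.

Now let $k=2$ and $\nu=n-|\tau|\geq1$. The derivative is a positive multiple of
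\[
Q=\nu(\nu+1)f(\tau)y^2+2\nu y\sum_{i}f(\tau\cup\{i\})x_i+\sum_{i\neq j}f(\tau\cup\{i,j\})x_ix_j ,
\]
where the indices range over $[n]\setminus\tau$. On the hyperplane $\nu y+\sum_ix_i=0$, substituting \eqref{eq:gram} gives
\[
Q=f(\tau)\bigg(\frac1\nu\Big(\sum_ix_i\Big)^2-\sum_ix_i^2\bigg)-x^\top Rx-\sum_iR_{ii}x_i^2\leq0 .
\]
Hence the Hessian of $Q$ has at most one positive eigenvalue.

For (iii), fix $\tau$ with $|\tau|\leq n-2$. Let $R$ be the matrix of Lemma~\ref{lem:gram}, and let $\sigma$ be given by Corollary~\ref{cor:signs}. Define
\[
c(T)=4b\Pr[\sigma_i=1\text{ for some }i\in T]+\sum_{i\in T}\Big(R_{ii}+\tfrac12f_K(\tau)\Big),\qquad\ell(T)=2b|T| .
\]
Then $c$ is a coverage function and $c(\{i\})\geq2b=\ell(\{i\})$. For $T=\{i,j\}$ with $i\ne j$, the probability above is $(3-R_{ij}/b)/4$. Therefore
\[
c(T)-\tfrac12\ell(T)=b+f_K(\tau)+R_{ii}+R_{jj}-R_{ij}=f(\tau\cup T).\qedhere
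\]
\end{proof}

\section{Stability of Strongly 2-Coverage Functions under a Random Walk}\label{sec:stable}

Call a measurable map $\pi:\R^m\setminus\{0\}\to[n]$ a \emph{labeling} if $\pi(av)=\pi(v)$ for all $a>0$. For an invertible matrix $A$, let $\mu_A\in\R^n$ be the distribution of $\pi(Az)$. Fix $d\geq3$, and let
\[
S_A=\{\pi(Az_1),\dots,\pi(Az_d)\},
\]
where $z_1,\dots,z_d\sim\gamma_I$ are independent of each other and of $A$. This is a random set of size at most $d$. For $t>0$ and $N\geq m$, let
\[
A_{N,t}=W_1^{1/2}W_2^{1/2}\cdots W_{\lceil tN\rceil}^{1/2},
\]
where the $W_l$ are independent Wishart matrices with parameter $N$. In this section we prove the following bound, which depends on neither $m$ nor $n$.

\begin{proposition}\label{prop:stable}
For every labeling $\pi$, every strongly 2-coverage function $g$, and every $t>0$,
\[
\liminf_{N\to\infty}\E\,g(S_{A_{N,t}})\geq\tfrac12\,e^{-12t\log^2(ed)}\;\E\,g(S_I).
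\]
\end{proposition}

Define polynomials in $\mu\in\R^n$ by $G_0=0$ and
\[
G_k(\mu)=\sum_{i_1,\dots,i_k\in[n]}g(\{i_1,\dots,i_k\})\,\mu_{i_1}\cdots\mu_{i_k},\qquad G=\sum_{k=1}^dG_k .
\]
Thus $G_d(\mu_A)=\E\,g(S_A)$ for fixed $A$. We track the sum $G$ because its curvature is controlled by its value.

Let $\mu$ be a probability vector and put $\Delta_k=G_k(\mu)-G_{k-1}(\mu)$. For $k\geq2$, let $\tau_k$ be the set formed by $k-2$ independent samples from $\mu$. Average \eqref{eq:weights} first over $i=j\sim\mu$ and then over independent $i,j\sim\mu$. This gives
\begin{equation}\label{eq:moments}
\E\sum_B\omega_{\tau_k}(B)\,\mu(B)=\Delta_{k-1},\qquad\E\sum_B\omega_{\tau_k}(B)\,\mu(B)^2=\Delta_{k-1}-\Delta_k .
\end{equation}
In particular, the $\Delta_k$ are non-negative and non-increasing. Hence $\frac kdG_d(\mu)\leq G_k(\mu)\leq G_d(\mu)$ for $k\leq d$, and
\begin{equation}\label{eq:concave}
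k\Delta_k\leq G_k(\mu),\qquad\tfrac d2\,G_d(\mu)\leq G(\mu)\leq d\,G_d(\mu).
\end{equation}

\begin{lemma}\label{lem:step}
Let $A$ be invertible and let $W$ be a Wishart matrix with parameter $N$. Then
\[
\E\,G(\mu_{AW^{1/2}})\geq\Big(1-\frac{12\log^2(ed)}N\Big)G(\mu_A)-O(N^{-3/2}),
\]
where the implied constant depends on $g$, $m$ and $d$, but not on $A$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_A$ and $\eta=\mu_{AW^{1/2}}-\mu$. For $B\subseteq[n]$, let $\Omega_B=\{v\neq0:\pi(Av)\in B\}$. Then
\[
\mu(B)=\gamma_I(\Omega_B),\qquad\eta(B)=\gamma_W(\Omega_B)-\gamma_I(\Omega_B).
\]
After averaging over $W$, the law of $W^{1/2}z$ is rotation invariant, so its direction is uniform. Each $\Omega_B$ is invariant under positive scaling. Therefore $\E\,\eta=0$.

Expand $G_k(\mu+\eta)$ in powers of $\eta$. The linear term has mean zero. The terms of degree at least $3$ total $O(\|\eta\|_1^3)$, which has mean $O(N^{-3/2})$ by Lemma~\ref{lem:wishart}. Since $\sum_i\eta_i=0$, equation~\eqref{eq:weights} shows that the quadratic term is
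\[
\binom k2\E_{\tau_k}\sum_{i,j}g(\tau_k\cup\{i,j\})\,\eta_i\eta_j=-\binom k2\E_{\tau_k}\sum_B\omega_{\tau_k}(B)\,\eta(B)^2 .
\]

The function $p\log^2(e/p)$ is increasing on $[0,1/e]$, and $1/d\leq1/e$. Considering the cases $p\leq1/d$ and $p\geq1/d$, we get $p\log^2(e/p)\leq(p+1/d)\log^2(ed)$ for all $p\in[0,1]$. So Lemma~\ref{lem:wishart} gives
\[
\E\,\eta(B)^2\leq\frac{8\log^2(ed)}N\Big(\mu(B)^2+\frac{\mu(B)}d\Big)+O(N^{-3/2}).
\]
Summing over $B$ and $k$ and using \eqref{eq:moments}, we obtain
\[
G(\mu)-\E\,G(\mu+\eta)\leq\frac{8\log^2(ed)}N\sum_{k=2}^d\binom k2\Big(\Delta_{k-1}-\Delta_k+\frac{\Delta_{k-1}}d\Big)+O(N^{-3/2}).
\]
Finally, by summation by parts and \eqref{eq:concave},
\begin{align*}
\sum_{k=2}^d\binom k2(\Delta_{k-1}-\Delta_k)&=\sum_{k=1}^{d-1}k\Delta_k-\binom d2\Delta_d\leq G(\mu),\\
\frac1d\sum_{k=2}^d\binom k2\Delta_{k-1}&\leq\frac12\sum_{k=1}^{d-1}k\Delta_k\leq\frac12G(\mu).
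\end{align*}
All error terms are uniform in $A$, because those of Lemma~\ref{lem:wishart} are uniform in $\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $N\geq\max\{m,12\log^2(ed)\}$. Apply Lemma~\ref{lem:step} to each factor of $A_{N,t}$, conditioned on the factors to its left. This gives
\[
\E\,G(\mu_{A_{N,t}})\geq\Big(1-\frac{12\log^2(ed)}N\Big)^{\lceil tN\rceil}G(\mu_I)-O(\lceil tN\rceil N^{-3/2}).
\]
Let $N\to\infty$, and use \eqref{eq:concave} to pass from $G$ to $G_d$ on both sides.
\end{proof}

\section{Collapse of Log-Determinant Functions}\label{sec:collapse}

In this section we build a matrix $K$ for which $\E f_K(S_A)$ drops quickly along the same walk. We first show that the samples approach a subspace.

\begin{lemma}\label{lem:angle}
Let $s\geq1$ and $8s\leq r<m\leq N$ be integers, and let $A=A_{N,t}$. Let $z,z'_1,\dots,z'_r\sim\gamma_I$ be independent of each other and of $A$. Put $V=\spn(Az'_1,\dots,Az'_r)$ and $\theta=\dist(Az,V)/\|Az\|$. Then
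\[
\E\,\theta^{2s}\leq e^{-rst/2}.
\]
\end{lemma}
\begin{proof}
Consider fixed linearly independent vectors $v,v_1,\dots,v_r$. Their images under $W^{1/2}$ have the same Gram matrix as their images under $N^{-1/2}\Gamma^\top$. Let $v^\perp$ be the component of $v$ orthogonal to $v_1,\dots,v_r$. Then $\Gamma^\top v^\perp$ is a Gaussian vector in $\R^N$ with covariance $\|v^\perp\|^2I$, independent of $\Gamma^\top v_1,\dots,\Gamma^\top v_r$. So applying $W^{1/2}$ multiplies $\dist(v,\spn(v_1,\dots,v_r))^2$ by a variable with law $\chi^2_{N-r}/N$. It multiplies $\|v\|^2$ by a variable with law $\chi^2_N/N$. Neither law depends on the vectors.

For $z,z'_1,\dots,z'_r$, the squared distance and the squared length have laws $\chi^2_{m-r}$ and $\chi^2_m$. Apply the factors of $A$ from right to left. By Cauchy--Schwarz and Fact~\ref{fact:chi},
\begin{align*}
(\E\,\theta^{2s})^2&\leq\E\dist(Az,V)^{4s}\cdot\E\|Az\|^{-4s}\\
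&=\E(\chi^2_{m-r})^{2s}\,\E(\chi^2_m)^{-2s}\Big(\E(\chi^2_{N-r})^{2s}\,\E(\chi^2_N)^{-2s}\Big)^{\lceil tN\rceil}\leq e^{-rst}.\qedhere
\end{align*}
\end{proof}

We now give the construction. Fix integers $d,s,h,r,m$ with
\begin{equation}\label{eq:constraints}
d\geq3,\qquad1\leq s\leq h,\qquad8s\leq r<m,\qquad m\geq32\,h\,d^{1/h},
\end{equation}
and put
\begin{equation}\label{eq:parameters}
\Lambda=\log(16^hd),\qquad\delta=e^{-\Lambda/(2s)},\qquad t=\frac{2\Lambda}{rs},\qquad D=\binom{r+h}h\binom{m+s-1}{s-1}.
\end{equation}
Let $u_1,\dots,u_n$ be a maximal $\delta$-separated subset of the unit sphere of $\R^m$. Every unit vector is within distance $\delta$ of some $u_i$, and comparing volumes gives $n\leq(3/\delta)^m$. Let $\pi(v)$ be the least index of a point $u_i$ nearest to $v/\|v\|$. Finally, let
\[
K_{ij}=\langle u_i,u_j\rangle^h .
\]
This is the Gram matrix of the unit vectors $\phi_i=u_i^{\otimes h}$, so it is a correlation matrix. Note that $K$ and $\pi$ do not depend on $N$.

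\begin{lemma}\label{lem:start}
$\E f_K(S_I)\geq d/4$.
\end{lemma}
\begin{proof}
For independent uniform unit vectors $\xi,\xi'\in\R^m$,
\[
\E\langle\xi,\xi'\rangle^{2h}=\frac{1\cdot3\cdots(2h-1)}{m(m+2)\cdots(m+2h-2)}\leq\Big(\frac hm\Big)^h
\]
by the AM--GM inequality. Rounding $\xi$ and $\xi'$ to the net changes their inner product by at most $2\delta$. Since $s\leq h$, we have $\delta\leq\frac14d^{-1/(2h)}$. So Minkowski's inequality and \eqref{eq:constraints} give
\[
\E K_{\pi(\xi)\pi(\xi')}^2\leq\big(\sqrt{h/m}+2\delta\big)^{2h}\leq\Big(\frac1{\sqrt{32}}+\frac12\Big)^{2h}\frac1d\leq\frac1{2d}.
\]
Let $i_l=\pi(z_l)$ for $l\in[d]$. The size of $S_I$ is at least $d$ minus the number of pairs $l<l'$ with $i_l=i_{l'}$, and each such pair has $K_{i_li_{l'}}=1$. Hence Lemma~\ref{lem:hadamard} gives
\[
f_K(S_I)\geq\frac d2-\sum_{l<l'}K_{i_li_{l'}}^2 .
\]
The sum has mean at most $\binom d2/(2d)\leq d/4$.
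\end{proof}

\begin{lemma}\label{lem:end}
For every $N\geq m$, we have $\E f_K(S_{A_{N,t}})\leq2D\log(1+d)$.
\end{lemma}
\begin{proof}
Let $A=A_{N,t}$, and let $V$ be as in Lemma~\ref{lem:angle}, with $z'_1,\dots,z'_r$ independent of the samples $z_1,\dots,z_d$. Choose orthonormal coordinates on $\R^m$ whose first $r$ axes span $V$. The symmetric tensors of order $h$ have an orthonormal basis $(e_\alpha)$, indexed by the monomials of degree $h$, with $\langle u^{\otimes h},e_\alpha\rangle^2=\binom h\alpha u^{2\alpha}$.

Let $\mathcal W$ be spanned by those $e_\alpha$ whose degree in the last $m-r$ coordinates is less than $s$. Then $\dim\mathcal W\leq D$. A unit vector $u$ with $\dist(u,V)=\rho$ satisfies
\[
\dist(u^{\otimes h},\mathcal W)^2=\sum_{k=s}^h\binom hk\rho^{2k}(1-\rho^2)^{h-k}\leq2^h\rho^{2s}.
\]
For $u=u_{\pi(Az_l)}$ we have $\rho\leq\theta_l+\delta$, where $\theta_l=\dist(Az_l,V)/\|Az_l\|$. By Lemma~\ref{lem:angle} and \eqref{eq:parameters}, both $\E\,\theta_l^{2s}$ and $\delta^{2s}$ are at most $e^{-\Lambda}$. Therefore
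\[
\E\dist(\phi_{\pi(Az_l)},\mathcal W)^2\leq2^h4^se^{-\Lambda}\leq\frac1d .
\]
By Lemma~\ref{lem:hadamard}, $\E f_K(S_A)\leq D\log(1+d)+1\leq2D\log(1+d)$.
\end{proof}

\section{Negative Results}\label{sec:negative}

Comparing the last two sections gives the following bound. Both theorems then follow by choosing parameters.

\begin{proposition}\label{prop:master}
Assume \eqref{eq:constraints}, and let $\Lambda$ and $D$ be as in \eqref{eq:parameters}. There is a correlation matrix $K$ of order $n\leq(3e^{\Lambda/(2s)})^m$ such that, for every $b\geq0$,
\[
\kappa_d(f_{K,b})\geq\frac{d}{8\,\big(b+2D\log(1+d)\big)}\,\exp\Big(-\frac{24\,\Lambda\log^2(ed)}{rs}\Big).
\]
\end{proposition}
\begin{proof}
Take $K$, $\pi$ and $t$ from Section~\ref{sec:collapse}. Suppose that $g$ is strongly 2-coverage and that $f_{K,b}\leq g\leq\kappa f_{K,b}$ on sets of size at most $d$. By Lemma~\ref{lem:end}, Proposition~\ref{prop:stable} and Lemma~\ref{lem:start},
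\[
\kappa\big(b+2D\log(1+d)\big)\geq\liminf_{N\to\infty}\E\,g(S_{A_{N,t}})\geq\tfrac12e^{-12t\log^2(ed)}\,\E\,g(S_I)\geq\tfrac d8\,e^{-12t\log^2(ed)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $L\geq10$, to be chosen in terms of $\epsilon$, and let $d\to\infty$. Set
\[
s=\lceil L^{-2}\log d\rceil,\qquad h=Ls,\qquad r=L^5s,\qquad m=\lceil32e^L\rceil h .
\]
We have $d^{1/h}\leq e^L$ and $L^4<32e^L$, so \eqref{eq:constraints} holds. Also $\log d=(1+o(1))L^2s$, and $\Lambda=h\log16+\log d\leq2\log d$ for large $d$. Hence
\[
\frac{24\,\Lambda\log^2(ed)}{rs}\leq\frac{48+o(1)}L\log d .
\]
Using $\binom{a+k}k\leq(e(1+a/k))^k$, we also get
\[
\log D\leq h\log\big(e(1+L^4)\big)+s\log\big(e(1+33Le^L)\big)\leq5h\log L+2Ls=\frac{5\log L+2+o(1)}L\log d .
\]
For $b\leq\log^2d$, Proposition~\ref{prop:master} now gives
\[
\kappa_d(f_{K,b})\geq d^{\,1-(5\log L+50)/L-o(1)}.
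\]
Choose $L$ so that $(5\log L+50)/L<\epsilon$. Finally, $\Lambda/(2s)\leq L^2$, so $\log n\leq m(L^2+\log3)\leq C\log d$ for a constant $C$ that depends only on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take $s=h=1$, $m=32d$ and $r=\lceil\log^3(ed)\rceil$, which satisfy \eqref{eq:constraints}. Then $\Lambda=\log(16d)$ and $D=r+1$, and the exponential factor in Proposition~\ref{prop:master} is bounded below by an absolute constant. With $b=0$ we get $\kappa_d(f_K)=\Omega(d/\log^4d)$ and $n\leq(12\sqrt d)^{32d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rescale}]
Let $C$ be the constant of Theorem~\ref{thm:main} for $\epsilon=1/2$. Put $d=\lfloor(n/2)^{1/(C+2)}\rfloor$, and let $K^0$ be the matrix given by that theorem. Replace each index of $K^0$ by at least $2d^2$ identical copies, so as to obtain a correlation matrix $K$ of order exactly $n$. For large $n$ we have $b\leq\log^2d$. Let $f=f_{K,b}$, and let $g,\lambda,\kappa$ be as in the statement. We will show that $\kappa\geq e^{-2}\sqrt d$, so we may assume $\kappa\leq d$.

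We claim that each index of $K^0$ has a copy $i$ with $|\log\lambda_i|\leq1/d$. Otherwise some index has a set $T$ of $d^2$ copies on which $\log\lambda_i$ has constant sign and absolute value more than $1/d$. Choose $i\in T$ maximizing $g(\{i\})$. Both $f$ and $g$ are monotone and submodular, and $f$ is constant on singletons. So $f(T)/f(\{i\})$ and $g(T)/g(\{i\})$ lie in $[1,d^2]$. It follows that
\[
\lambda^{T\setminus\{i\}}=\frac{\lambda^Tg(T)}{\lambda_i\,g(\{i\})}\cdot\frac{g(\{i\})}{g(T)}\in[d^{-3},d^3].
\]
For large $d$ this contradicts $|\log\lambda^{T\setminus\{i\}}|>(d^2-1)/d$, which proves the claim.

Restrict the ground set to one such copy of each index. There $f$ equals $f_{K^0,b}$, and $e^{-1}\leq\lambda^S\leq e$ whenever $|S|\leq d$. So $f\leq e\cdot g\leq e^2\kappa f$ on these sets, and Theorem~\ref{thm:main} gives $e^2\kappa\geq\sqrt d$. For large $n$ this implies $\kappa\geq n^c$ with $c=1/(3C+6)$.
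\end{proof}

\appendix
\section{Log-Determinants as Limits of Entropy Functions}\label{app:entropy}

Let $\mathcal H_n$ be the closure of the set of joint entropy functions of $n$ finitely valued random variables. For a set function $f$, define
\[
f^{\mathrm{ti}}(S)=f(S)-\sum_{i\in S}\big(f([n])-f([n]\setminus\{i\})\big).
\]
We use two known facts: $\mathcal H_n$ is a convex cone that contains all linear functions, and $f\in\mathcal H_n$ implies $f^{\mathrm{ti}}\in\mathcal H_n$. See \cite[Theorem 1 and Corollary 2]{MC13}.

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Let $K$ be as in Corollary~\ref{cor:rescale}, and let $X$ be a centered Gaussian vector with covariance $I+K$. Let $H_k$ be the joint entropy function of $\lfloor kX_1\rfloor,\dots,\lfloor kX_n\rfloor$. These variables have finite entropy, so truncating them shows that $H_k\in\mathcal H_n$. The standard relation between quantized and differential entropy gives
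\[
H_k(S)=\tfrac12f_K(S)+|S|\log\big(k\sqrt{2\pi e}\big)+o(1)\qquad\text{as }k\to\infty .
\]
The map $f\mapsto f^{\mathrm{ti}}$ is linear and sends $S\mapsto|S|$ to zero. So $\frac12f_K^{\mathrm{ti}}=\lim_kH_k^{\mathrm{ti}}\in\mathcal H_n$. Since $f_K$ is monotone, $f_K-f_K^{\mathrm{ti}}$ is a linear function with non-negative weights. Hence $f_K\in\mathcal H_n$.

As $f_K$ is positive on non-empty sets, some joint entropy function $f$ of finitely valued variables satisfies $\frac12f_K\leq f\leq2f_K$. By Corollary~\ref{cor:rescale} with $b=0$ and $\lambda=(1,\dots,1)$, we get $\kappa_n(f)\geq\kappa_n(f_K)/4\geq n^c/4$. Decreasing $c$ proves the first assertion, and the second follows from Fact~\ref{fact:GS}.
\end{proof}

\end{document}
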